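\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathsf A}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Controlled Forward-Backward Stochastic Difference Equations: A Transition from Finite to Infinite Memory at Large Discount Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
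A large discount rate makes an infinite-horizon fully coupled forward--backward stochastic difference equation well posed. We ask whether it also makes the optimal controls simple in the long run, and show that it need not. For finite-state noise, a scalar backward component and coefficients with uniform $C^{1,1}$ bounds, every optimal trajectory follows an explicit discount-free recursion, with a relative one-step error $O(e^{-\lambda})$ that is uniform in time. For binary controls, arbitrary forward coefficients of this class, and generators and costs close to $\beta y+u$ and $(u-\alpha)y$, this yields a transition at $\beta=0$ for all large $\lambda$ and for $\alpha$ in an explicit range. If $-1<\beta<0$, optimal controls are generated by finite automata, except for a set of $\alpha$ of small measure. If $0<\beta<1$, no finite automaton is optimal, except for countably many $\alpha$; without noise, optimal controls then have positive entropy for almost every $\alpha$. For time-additive generators and every $\lambda>0$, we prove that quadratic tracking of an interior target has a bounded undiscounted cumulative error, and we solve two problems whose optimal controls are Sturmian sequences.
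\end{abstract}

\section{Introduction}

Nonlinear backward stochastic differential equations go back to Pardoux and Peng \cite{PP}, and their use as recursive evaluations to Duffie and Epstein \cite{DE}. When such an equation is part of a controlled system, the maximum principle contains a multiplier $k$ that solves a \emph{forward} equation; see Peng \cite{Peng}. In discrete time, Cohen and Elliott \cite{CE} built the theory of backward equations over finite-state noise. Finite-horizon maximum principles for forward--backward stochastic difference equations (FBS$\Delta$Es) are due to Ji and Liu \cite{JL} and to Niu, Moon and Meng \cite{NMM}. Solvability under monotonicity conditions is treated by Ma, Li and Meng \cite{MLM} on the infinite horizon, and by Zheng, Meng and Tang \cite{ZMT} for mean-field systems.

Our starting point is the work of Chen and Zhang \cite{CZ} on the system
\begin{equation}\label{eq:state}
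\left\{
\begin{aligned}
&X_{t+1}=X_t+b(X_t,Y_t,Z_t,u_t)+\sigma(X_t,Y_t,Z_t,u_t)\Delta W_t,\qquad X_0=x_0\in\R^m,\\
&Y_t+Z_t\Delta W_t+\Delta N_t=e^{-\lambda}\bigl(Y_{t+1}+f(X_{t+1},Y_{t+1},Z_{t+1},u_{t+1})\bigr),
\end{aligned}
\right.
\end{equation}
with cost $\sum_t\E[e^{-\lambda t}l(X_t,Y_t,Z_t,u_t)]$. Here $W$ is a martingale whose increments have identity conditional covariance, and $N$ is a martingale strongly orthogonal to $W$. They prove that the state and adjoint equations are well posed once $\lambda$ exceeds a threshold computed from the Lipschitz constants, and they derive a maximum principle.

None of these works describes what an optimal control does in the long run. If $b,\sigma,l$ do not involve $(Y,Z)$, the problem is an ordinary discounted one, and stationary feedbacks suffice under standard hypotheses \cite{Bl}. In particular, a constant control is optimal when there is no forward state. One may expect a similar picture for \eqref{eq:state} at large $\lambda$, because $Y$ and $Z$ are then of order $e^{-\lambda}$ for bounded $f$. This suggests our question: \emph{does a sufficiently large discount force optimal controls to be eventually stationary, or at least to have finite memory?}

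The expectation fails because the recursion and the cost carry the same discount. A decision at time $T$ changes $Y_t$, for $t<T$, by an amount containing the factor $e^{-\lambda(T-t)}$. The cost at time $t$ has weight $e^{-\lambda t}$, and the product of the two factors does not depend on $t$. So the discount does not make the distant past less relevant to the decision than the recent past.

This mechanism is familiar in economics, where $k$ records past commitments; see Kydland and Prescott \cite{KP} and Marcet and Marimon \cite{MM}. Its known long-run consequences include immiseration \cite{TW}, the disappearance of immiseration under unequal discount rates \cite{FW}, and the stationarity of the price level in linear-quadratic monetary policy \cite{Wo}. Multiplier methods for nonconvex problems rely on lotteries \cite{BS,SKZ}, which we do not introduce. Complicated optimal paths are also known in other settings. Boldrin and Montrucchio \cite{BM} obtain chaos by designing the return function of a forward problem. Sturmian optimizers occur in undiscounted problems in Hajek \cite{Ha} and Bousch \cite{Bo}. Infinite memory can be needed to hit a discounted sum exactly \cite{BGRRV}. We are not aware of earlier results on the memory or the entropy of optimal controls of fully coupled FBS$\Delta$Es.

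We study the family of costs
\begin{equation}\label{eq:cost}
J_\alpha(u)=\sum_{t=0}^\infty\E\Bigl[e^{-\lambda t}\bigl(l(X_t,Y_t,Z_t,u_t)-\alpha Y_t\bigr)\Bigr],\qquad |\alpha|\le1 .
\end{equation}
The main results assume finite-state noise, scalar $Y$, a compact control set, coefficients with uniform $C^{1,1}$ bounds, and large $\lambda$. They require no convexity.
\begin{enumerate}[label=(\arabic*)]
\item Every optimal trajectory follows a recursion that does not contain $\lambda$, with a one-step error $Ce^{-\lambda}(1+|k_t|)$, where $C$ does not depend on $t$ (Theorem~\ref{thm:uniform}).
\item Suppose that $f_y+f_z\Delta W$ is uniformly positive. Then a control that is optimal for two values of $\alpha$ must asymptotically maximize or minimize the recursive evaluation. If the control set is finite and $k$ stays bounded, the first $T$ stages of an optimal control determine $\alpha$ to an exponentially small error (Theorem~\ref{thm:memory}).
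\item For binary controls and $(f,l)$ close to $(\beta y+u,\,uy)$, there is a transition from finite to infinite memory at $\beta=0$. It holds for arbitrary $b$ and $\sigma$, and increasing $\lambda$ does not remove it. Without noise, it is a transition from eventual periodicity to positive entropy (Theorem~\ref{thm:transition}).
\end{enumerate}
The main difficulty is uniformity in time. In a fully coupled system, a change of control at a late date alters the state at all earlier dates and on all other branches, and the resulting errors are multiplied by $k$, which may grow exponentially. We handle this with an exact identity for the cost of replacing a whole continuation, based on decoupling fields in the sense of \cite{MWZZ}.

The limiting recursion in (3) is the first-order sigma-delta modulator \cite{FC}. For $\beta<0$ it is a contracted rotation, whose aperiodic parameters form a set of Hausdorff dimension zero by Laurent and Nogueira \cite{LN}. That theorem is the model for our result in this regime. The entropy bound is in the spirit of the data-rate theorem \cite{NE}, with $k$ as the unstable plant.

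Section~\ref{sec:uniform} proves the uniform optimality conditions, Section~\ref{sec:memory} the results on infinite memory, and Section~\ref{sec:transition} the transition. Section~\ref{sec:examples} treats the borderline case of time-additive generators, for every $\lambda>0$.

\section{Uniform-in-Time Optimality Conditions for Fully Coupled FBS\texorpdfstring{$\Delta$}{Delta}E}\label{sec:uniform}

Throughout, $\delta=e^{-\lambda}$. In Sections~\ref{sec:uniform}--\ref{sec:transition}, $Y$ is scalar and $\eta=(y,z)\in\R^{1+d}$ is a column vector.

\begin{assumption}[Finite-state noise]\label{ass:noise}
The filtration is generated by i.i.d.\ variables $\xi_1,\xi_2,\dots$ with values in a finite set $\A$, and $\pi_i=\mathbb P(\xi_1=i)>0$. Moreover $\Delta W_t=w_{\xi_{t+1}}$, where $w_i\in\R^d$, $\sum_i\pi_iw_i=0$ and $\sum_i\pi_iw_iw_i^\top=\Id$. We include the \emph{noise-free case} $|\A|=1$, $d=0$.
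\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}
The control set $U$ is a compact metric space. The coefficients $b,\sigma,f,l$ are deterministic continuous functions of $(x,\eta,u)$. They are differentiable in $(x,\eta)$, with derivatives that are bounded and Lipschitz in $(x,\eta)$, uniformly in $u$. For $l$ this is required only on $\{|\eta|\le1\}$. The functions $f(x,0,u)$ and $l(x,0,u)$ are bounded.
\end{assumption}

Put $e_i=(1,w_i)\in\R^{1+d}$ and
\begin{gather*}
F_i=x+b+\sigma w_i,\qquad \varphi=y+f,\qquad l^\alpha=l-\alpha y,\\
D_i^0(x,a)=1+f_y(x,0,a)+f_z(x,0,a)w_i,\qquad g_i^0(x,a)=l_y(x,0,a)+l_z(x,0,a)w_i .
\end{gather*}

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
$\inf_{i,x,a}|D_i^0(x,a)|>0$.
\end{assumption}

A \emph{node} is a finite word $\nu\in\A^*$. Its length is $|\nu|$ and its probability is $\pi_\nu$. Adapted processes are functions of the node, so a control is a map $u:\A^*\to U$. We write $u_\nu$ for its value at $\nu$, and $u_0$ for its value at the root. The \emph{continuation} of $u$ at $\nu$ is the control $u^\nu:\nu'\mapsto u_{\nu\nu'}$. We write $u\equiv_nv$ if $u$ and $v$ agree at all nodes of length less than $n$.

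Constants $C,K$, and the meaning of ``$\delta$ small'', may depend on the coefficients, the noise law and $x_0$. They never depend on $\delta$, $\alpha$, the control or the node. For a function $\psi$, set
\[
\|\psi\|_1=\sup|\psi|+\sup|\nabla\psi|,\qquad \|\psi\|_{1,1}=\|\psi\|_1+\operatorname{Lip}(\nabla\psi).
\]
By \cite[Theorem 3.6]{CZ}, for $\delta$ small and every control, \eqref{eq:state} has exactly one solution with $\sum_t\delta^t\E(|X_t|^2+|Y_t|^2+|Z_t|^2)<\infty$.

\begin{lemma}[Decoupling fields]\label{lem:fields}
Under Assumptions~\ref{ass:noise} and \ref{ass:reg}, for $\delta$ small, one can associate with every control $u$ functions $\eta^u,\theta^u,c^u$ on $\R^m$ such that
\begin{equation}\label{eq:fields}
\eta^u=\delta\sum_i\pi_ie_i\,\theta^{u^i}\!\circ F_i,\qquad
\theta^u=\varphi,\qquad
c^u=l^\alpha+\delta\sum_i\pi_i\,c^{u^i}\!\circ F_i,
\end{equation}
where the right-hand sides are evaluated at $(x,\eta^u(x),u_0)$. The functions $\eta^u,\theta^u$ do not depend on $\alpha$, and $c^u$ is affine in $\alpha$. For some $K\ge1$,
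\begin{gather}
\|\theta^u\|_{1,1}+\|c^u\|_{1,1}\le K,\qquad \|\eta^u\|_{1,1}+\|\partial_\alpha c^u\|_1\le K\delta,\label{eq:bounds}\\
\|\eta^u-\eta^v\|_1+\|\theta^u-\theta^v\|_1+\|c^u-c^v\|_1\le K(K\delta)^n\quad\text{if }u\equiv_nv.\label{eq:decay}
\end{gather}
The solution of \eqref{eq:state} satisfies $(Y_\nu,Z_\nu)=\eta^{u^\nu}(X_\nu)$, and $J_\alpha(u)=c^u(x_0)$. The map $(\alpha,u)\mapsto J_\alpha(u)$ is continuous for the product topology, and optimal controls exist.
\end{lemma}

\begin{proof}
\emph{Step 1: One backward step.}
Let $R_0$ bound $\|\varphi(\cdot,\eta(\cdot),a)\|_{1,1}+\|l^\alpha(\cdot,\eta(\cdot),a)\|_{1,1}$ over all $a$, $\alpha$ and $\|\eta\|_{1,1}\le1$. Let $\mathcal B$ be the set of pairs $(\theta,c)$ with $\|\theta\|_{1,1}+\|c\|_{1,1}\le R_0+1$. It is complete for $\|\cdot\|_1$.

Take $a\in U$ and $(\theta_i,c_i)\in\mathcal B$ for $i\in\A$. The function $\Psi(x,\eta)=\sum_i\pi_ie_i\theta_i(F_i(x,\eta,a))$ satisfies $\|\Psi\|_{1,1}\le C$. For $\delta$ small, the equation $\eta=\delta\Psi(x,\eta)$ has a unique solution $\eta(x)$, and
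\[
\nabla\eta=\delta(\Id-\delta\Psi_\eta)^{-1}\Psi_x .
\]
Hence $\|\eta\|_{1,1}\le C\delta\le1$. The last two formulas in \eqref{eq:fields} then give a pair of norm at most $R_0+C\delta$, which lies in $\mathcal B$.

Now take two input families at $\|\cdot\|_1$-distance $s$, with the same $a$. Then $\|\Psi-\Psi'\|_1\le Cs$, so $\sup|\eta-\eta'|\le C\delta s$. The formula for $\nabla\eta$ and the Lipschitz bound on $\nabla\Psi$ give $\|\eta-\eta'\|_1\le C\delta s$. Therefore the output pairs are at distance at most $C\delta s$.

\emph{Step 2: The infinite horizon.}
Place the zero pair at all nodes of length $n$ and apply Step 1 down to the root. The results converge geometrically in $\|\cdot\|_1$ as $n\to\infty$, uniformly in $u$ and $\alpha$. The limits satisfy \eqref{eq:fields} and the $\|\cdot\|_{1,1}$ bounds, and they depend on $\alpha$ as stated. Applying the contraction estimate $n$ times gives \eqref{eq:decay}. The finite number $S=\sup_u\|\partial_\alpha c^u\|_1$ satisfies $S\le C\delta+C\delta S$ by \eqref{eq:fields}, so $S\le C\delta$.

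\emph{Step 3: Identification.}
Define $X$ by $X_{\nu i}=F_i(X_\nu,\eta^{u^\nu}(X_\nu),u_\nu)$, and put $(Y_\nu,Z_\nu)=\eta^{u^\nu}(X_\nu)$. By \eqref{eq:fields}, $Y_t+Z_t\Delta W_t$ is the conditional orthogonal projection of $\delta(Y_{t+1}+f)$ on the span of $1$ and $\Delta W_t$. Thus \eqref{eq:state} holds, with $\Delta N_t$ the remainder. Since $(Y,Z)$ is bounded and $|X_t|\le C^{t+1}$, this is the solution of \cite{CZ} when $\delta$ is small. Iterating the last formula in \eqref{eq:fields} gives $J_\alpha(u)=c^u(x_0)$.

Each approximation in Step 2, evaluated at $x_0$, is a continuous function of $\alpha$ and finitely many values of $u$. Hence $J$ is continuous, and it attains its minimum on the compact space $U^{\A^*}$.
\end{proof}

We next define the multiplier. With all derivatives evaluated at $(x,\eta^u(x),u_0)$, and gradients written as rows, put
\begin{equation}\label{eq:Dg}
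\begin{aligned}
M^u(x)&=\sum_r\pi_re_r\,\partial_\eta(\theta^{u^r}\!\circ F_r),\\
D_i^u(x)&=\partial_\eta\varphi\,(\Id-\delta M^u)^{-1}e_i,\\
g_i^u(x)&=\Bigl(\partial_\eta l^\alpha+\delta\sum_r\pi_r\,\partial_\eta(c^{u^r}\!\circ F_r)\Bigr)(\Id-\delta M^u)^{-1}e_i .
\end{aligned}
\end{equation}
Here $D_i^u$ does not depend on $\alpha$, and $g_i^u$ is affine in $\alpha$. From \eqref{eq:bounds} and \eqref{eq:decay} we obtain
\begin{gather}
|D_i^u(x)-D_i^0(x,u_0)|+|g_i^u(x)-g_i^0(x,u_0)+\alpha|+|\partial_\alpha g_i^u(x)+1|\le C\delta,\label{eq:P1}\\
|D_i^u(x)-D_i^v(x')|+|g_i^u(x)-g_i^v(x')|\le C\bigl(|x-x'|+(K\delta)^n\bigr)\quad\text{if }u\equiv_nv,\ n\ge1.\label{eq:P2}
\end{gather}
The multiplier $k=k(u,\alpha)$ is zero at the root and satisfies
\begin{equation}\label{eq:k}
k_{\nu i}=D_i^{u^\nu}(X_\nu)\,k_\nu+g_i^{u^\nu}(X_\nu).
\end{equation}

\begin{remark}
This $k$ is the forward component of the adjoint equation in \cite{CZ}. The backward components are given by $p_t+q_t\Delta W_t+\Delta R_t=-\delta P_{t+1}$, where $P_\nu=(\nabla c^{u^\nu}+k_\nu\nabla\theta^{u^\nu})(X_\nu)$. Our proofs use only \eqref{eq:k}.
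\end{remark}

\begin{lemma}[Comparison of recursions]\label{lem:compare}
Let $L\ge1$ and $k_0=\tilde k_0=0$. For $0\le j<T$, let $k_{j+1}=D_jk_j+g_j$ and $\tilde k_{j+1}=\tilde D_j\tilde k_j+\tilde g_j$, where
\[
|D_j|\ge L^{-1},\qquad |\tilde D_j|,\,|g_j|\le L,\qquad |\tilde D_j-D_j|+|\tilde g_j-g_j|\le L(L\delta)^{T-j}.
\]
If $4L^4\delta\le1$, then $|\tilde k_T-k_T|\le4L^4\delta(1+|k_T|)$.
\end{lemma}

\begin{proof}
Solving the first recursion backward gives $1+|k_j|\le2L^2(1+|k_{j+1}|)$. Moreover,
\[
\tilde k_T-k_T=\sum_{j<T}\Bigl(\prod_{j<r<T}\tilde D_r\Bigr)\bigl((\tilde D_j-D_j)k_j+\tilde g_j-g_j\bigr).
\]
The $j$-th term is at most $(2L^4\delta)^{T-j}(1+|k_T|)$ in absolute value. Summing proves the claim.
\end{proof}

\begin{lemma}[Replacement identity]\label{lem:replace}
Let Assumptions~\ref{ass:noise}--\ref{ass:nondeg} hold and let $\delta$ be small. Let $u$ have state $X$ and multiplier $k$. Let $\hat u$ be obtained from $u$ by replacing its continuation at a node $\nu$ with a control $v$. Then
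\begin{equation}\label{eq:replace}
J_\alpha(\hat u)-J_\alpha(u)=\delta^{|\nu|}\pi_\nu\Bigl[(c^v-c^{u^\nu})(X_\nu)+\tilde k\,(\theta^v-\theta^{u^\nu})(X_\nu)\Bigr]
\end{equation}
for a number $\tilde k$ with $|\tilde k-k_\nu|\le C\delta(1+|k_\nu|)$.
\end{lemma}

\begin{proof}
Let $T=|\nu|$, and let $\nu_j$ be the prefix of $\nu$ of length $j$. Write $u[j]$ and $\hat u[j]$ for the continuations at $\nu_j$, so that $u[j]\equiv_{T-j}\hat u[j]$. We compare their fields along the trajectory of $u$:
\[
\Delta\theta_j=(\theta^{\hat u[j]}-\theta^{u[j]})(X_{\nu_j}),\qquad \Delta c_j=(c^{\hat u[j]}-c^{u[j]})(X_{\nu_j}).
\]
Fix $j<T$ and write $\nu_{j+1}=\nu_ji$, $x=X_{\nu_j}$, $\eta=\eta^{u[j]}(x)$ and $\hat\eta=\eta^{\hat u[j]}(x)$. Define $\tilde M_j,\tilde D_j,\tilde g_j$ by \eqref{eq:Dg} for the control $\hat u[j]$ and the letter $i$, with every $\eta$-derivative replaced by its average over the segment $[\eta,\hat\eta]$.

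The controls $u[j]$ and $\hat u[j]$ have the same root value, and the same continuation at every letter other than $i$. Subtracting the two versions of \eqref{eq:fields} therefore gives
\[
\hat\eta-\eta=\delta\pi_ie_i\,\Delta\theta_{j+1}+\delta\tilde M_j(\hat\eta-\eta),
\]
and then
\[
\Delta\theta_j=\delta\pi_i\tilde D_j\,\Delta\theta_{j+1},\qquad
\Delta c_j=\delta\pi_i\bigl(\Delta c_{j+1}+\tilde g_j\,\Delta\theta_{j+1}\bigr).
\]
Set $\tilde k_0=0$ and $\tilde k_{j+1}=\tilde D_j\tilde k_j+\tilde g_j$. Then
\[
\Delta c_j+\tilde k_j\Delta\theta_j=\delta\pi_i\bigl(\Delta c_{j+1}+\tilde k_{j+1}\Delta\theta_{j+1}\bigr).
\]
Since $\Delta c_0=J_\alpha(\hat u)-J_\alpha(u)$, this proves \eqref{eq:replace} with $\tilde k=\tilde k_T$.

By \eqref{eq:decay}, $|\hat\eta-\eta|\le K(K\delta)^{T-j}$. The averaged derivatives are Lipschitz, so \eqref{eq:P2} gives
\[
|\tilde D_j-D_i^{u[j]}(x)|+|\tilde g_j-g_i^{u[j]}(x)|\le C(K\delta)^{T-j}.
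\]
The other hypotheses of Lemma~\ref{lem:compare} follow from \eqref{eq:P1} and Assumption~\ref{ass:nondeg}. That lemma gives the bound on $\tilde k-k_\nu$.
\end{proof}

\begin{remark}\label{rem:secant}
For fixed $\alpha$, the numbers $\tilde D_j,\tilde g_j$ are the values at $X_{\nu_j}$ of functions determined by $u[j]$, $\hat u[j]$ and $i$. By \eqref{eq:bounds}, these functions are $C$-Lipschitz and satisfy \eqref{eq:P1}. Again $\tilde D_j$ does not depend on $\alpha$, and $\tilde g_j$ is affine in $\alpha$.
\end{remark}

The \emph{slack} of $u$ at $\nu$ measures how far the evaluation $Y+f$ is from the two extremes available at the current state:
\[
r_\nu(u)=\min\Bigl\{\sup_v\theta^v(X_\nu)-\theta^{u^\nu}(X_\nu),\ \theta^{u^\nu}(X_\nu)-\inf_v\theta^v(X_\nu)\Bigr\}.
\]
It does not depend on $\alpha$.

\begin{theorem}[Uniform optimality conditions]\label{thm:uniform}
Let Assumptions~\ref{ass:noise}--\ref{ass:nondeg} hold, let $\delta$ be small, and let $u$ minimize $J_\alpha$. Then, for all $\nu\in\A^*$, $i\in\A$ and $a\in U$,
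\begin{gather}
\bigl|k_{\nu i}-D_i^0(X_\nu,u_\nu)k_\nu-g_i^0(X_\nu,u_\nu)+\alpha\bigr|\le C\delta(1+|k_\nu|),\label{eq:U1}\\
(l+k_\nu f)(X_\nu,0,u_\nu)\le(l+k_\nu f)(X_\nu,0,a)+C\delta(1+|k_\nu|),\label{eq:U2}\\
|k_\nu|\,r_\nu(u)\le C.\label{eq:U3}
\end{gather}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:U1} follows from \eqref{eq:P1} and \eqref{eq:k}. By optimality, the bracket in \eqref{eq:replace} is nonnegative for every $v$. By \eqref{eq:fields} and \eqref{eq:bounds}, uniformly in $v$ and $x$,
\[
\theta^v(x)=f(x,0,v_0)+O(\delta),\qquad c^v(x)=l(x,0,v_0)+O(\delta).
\]
Choosing $v_0=a$ gives \eqref{eq:U2}.

If $k_\nu\ge1$, then $\tilde k\ge k_\nu/2$ for $\delta$ small. Hence $(\theta^{u^\nu}-\theta^v)(X_\nu)\le4K/k_\nu$ for every $v$, which gives \eqref{eq:U3}. The case $k_\nu\le-1$ is symmetric. For $|k_\nu|\le1$, use $r_\nu\le2K$.
\end{proof}

Thus the rule that emerges at large $\lambda$ is the minimization of $l+k_tf$, where $k$ follows an undiscounted recursion. In general this differs from the myopic minimization of $l$.

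\section{Infinite Memory of Optimal Controls}\label{sec:memory}

\begin{definition}[Memory, extremality and entropy]
A control $u$ has \emph{finite memory} if $\{u^\nu:\nu\in\A^*\}$ is finite. It is \emph{asymptotically extremal} if $\max_{|\nu|=T}r_\nu(u)\to0$ as $T\to\infty$. If $U$ is finite, the \emph{entropy} of a deterministic control $(u_t)_{t\ge0}$ is $\lim_nn^{-1}\log p(n)$, where $p(n)$ counts its distinct blocks of $n$ consecutive values.
\end{definition}

Finite memory means that $u$ is the output of a finite automaton reading $\xi_1,\xi_2,\dots$. For finite $U$ there are only countably many such controls. In the noise-free case they are the eventually periodic sequences.

\begin{assumption}[Noncontracting multiplier]\label{ass:expand}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item There is $\mu>1$ with $\inf_{i,x,a}D_i^0(x,a)>\mu$.
\item The coefficients $b,\sigma$ do not depend on $(y,z)$, and $f_y+f_zw_i\ge0$ everywhere, for all $i$. In this case we put $\mu=1$.
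\end{enumerate}
\end{assumption}

This implies Assumption~\ref{ass:nondeg}. It also gives $D_i^u\ge\mu$ for $\delta$ small: in case (a) by \eqref{eq:P1}, and in case (b) because $M^u=0$. Put $H_T=1+\mu+\dots+\mu^{T-1}$.

\begin{lemma}[Separation of parameters]\label{lem:separate}
Under Assumptions~\ref{ass:noise}, \ref{ass:reg} and \ref{ass:expand}, for $\delta$ small, if $u\equiv_Tv$ and $|\nu|=T\ge1$, then
\[
H_T\,|\alpha-\alpha'|\le C\bigl(1+|k_\nu(u,\alpha)|+|k_\nu(v,\alpha')|\bigr).
\]
\end{lemma}

\begin{proof}
The multiplier $k(u,\alpha)$ is affine in $\alpha$. Along the path to $\nu$, the numbers $h_j=-\partial_\alpha k_{\nu_j}$ satisfy $h_0=0$ and $h_{j+1}\ge\mu h_j+\frac12$, by \eqref{eq:P1} and \eqref{eq:k}. Hence
\[
|k_\nu(u,\alpha)-k_\nu(u,\alpha')|\ge\tfrac12H_T|\alpha-\alpha'|.
\]
Let $s_j$ be the distance between the forward states of $u$ and $v$ at $\nu_j$. By \eqref{eq:bounds} and \eqref{eq:decay}, $s_0=0$ and $s_{j+1}\le Cs_j+C(K\delta)^{T-j}$ for $j<T$. Therefore, for $\delta$ small,
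\[
s_j\le(K\delta)^{T-j}\sum_{r\ge1}(CK\delta)^r\le(K\delta)^{T-j}.
\]
Now \eqref{eq:P2} and Lemma~\ref{lem:compare} give $|k_\nu(u,\alpha')-k_\nu(v,\alpha')|\le C\delta(1+|k_\nu(v,\alpha')|)$. The triangle inequality completes the proof.
\end{proof}

\begin{theorem}[Infinite memory]\label{thm:memory}
Let Assumptions~\ref{ass:noise}, \ref{ass:reg} and \ref{ass:expand} hold, and let $\delta$ be small.
\begin{enumerate}[label=(\roman*)]
\item A control that is optimal for two different values of $\alpha$ is asymptotically extremal. If $U$ is finite, then for all but countably many $\alpha$, every optimal control with finite memory is asymptotically extremal.
\end{enumerate}
Suppose in addition that $U$ is finite. Let $I\subset[-1,1]$ be a nondegenerate interval on which the multipliers of all optimal controls are bounded by one constant $k_*$. Then:
\begin{enumerate}[label=(\roman*),resume]
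\item If $u$ and $v$ are optimal for $\alpha$ and $\alpha'$ in $I$, and $u\equiv_Tv$ with $T\ge1$, then $|\alpha-\alpha'|\le C(1+k_*)/H_T$.
\item For all but countably many $\alpha\in I$, no optimal control has finite memory.
\item For a dense set of $\alpha\in I$, the optimal control is not unique.
\item If $\mu>1$ and $h\ge0$, the set of $\alpha\in I$ that have a deterministic optimal control of entropy at most $h$ has Hausdorff dimension at most $h/\log\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $u$ be optimal for $\alpha\ne\alpha'$. Apply Lemma~\ref{lem:separate} with $v=u$, multiply by $r_\nu(u)\le2K$, and use \eqref{eq:U3} for both parameters. This gives
\[
r_\nu(u)\le\frac{C}{H_{|\nu|}\,|\alpha-\alpha'|},
\]
and $H_T\to\infty$. So each finite-memory control that is not asymptotically extremal is optimal for at most one $\alpha$. The second claim follows by countability.

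(ii) and (iii) The first is Lemma~\ref{lem:separate}. Letting $T\to\infty$ shows that no control is optimal for two points of $I$, and countability gives (iii).

(iv) The set of optimal pairs $(\alpha,u)$ is closed, and $U^{\A^*}$ is compact. If the optimal control were unique on a subinterval, it would be a continuous function of $\alpha$ there. Since $U^{\A^*}$ is totally disconnected, this function would be constant, contradicting (ii).

(v) Fix $h'>h$. A sequence of entropy at most $h$ is a concatenation of words from some set $\mathcal W\subset U^n$ with $|\mathcal W|\le e^{nh'}$. There are countably many pairs $(n,\mathcal W)$, so it suffices to treat one of them. For each $r$, such sequences have at most $e^{rnh'}$ prefixes of length $rn$. By (ii), the parameters belonging to one prefix form a set of diameter at most $C(1+k_*)\mu^{1-rn}$. Thus the dimension is at most $h'/\log\mu$. Let $h'\downarrow h$.
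\end{proof}

\begin{remark}
The extremal alternative in (i) does occur. For $U=\{0,1\}$, $f=\beta y+u$ with $\beta\ge0$, and $l=uy$, we have $Y\ge0$, so $u\equiv0$ is optimal for every $\alpha\le0$.

In an ordinary discounted problem, a stationary feedback can have infinite memory in our sense when the forward state takes infinitely many values. Theorem~\ref{thm:memory} does not rely on this, since it applies even when $b=\sigma=0$.
\end{remark}

\section{Transition between Finite and Infinite Memory}\label{sec:transition}

We now give an open class of fully coupled systems for which the multipliers are bounded, and show that reversing the sign of $f_y$ reverses the conclusion. Let $U=\{0,1\}$, $0<|\beta|<1$ and $\kappa=1+\beta$. Put
\[
I_\beta=\{\alpha\in(0,1):\ \kappa\alpha<1,\ \kappa(1-\alpha)<1\}.
\]
Thus $I_\beta=(0,1)$ for $\beta<0$, and $I_\beta=\bigl(\frac{\beta}{1+\beta},\frac1{1+\beta}\bigr)$ for $\beta>0$.

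\begin{definition}[The class $\mathcal C(\beta,\eps)$]
A system belongs to $\mathcal C(\beta,\eps)$ if it satisfies Assumptions~\ref{ass:noise} and \ref{ass:reg} and, for all $i,x,a$,
\[
|f(x,0,a)-a|\le\eps,\quad |l(x,0,a)|\le\eps,\quad |D_i^0(x,a)-\kappa|\le\eps,\quad |g_i^0(x,a)-a|\le\eps .
\]
\end{definition}

The reference system $f=\beta y+u$, $l=uy$ satisfies these conditions with $\eps=0$. No smallness is imposed on $b$ or $\sigma$, or on the second derivatives of $f$ and $l$.

\begin{lemma}[Confinement]\label{lem:confine}
Let $I\subset I_\beta$ be a compact interval and let $\eps'>0$. There is $\eps>0$ with the following property. For every system in $\mathcal C(\beta,\eps)$ and $\delta$ small, every optimal control with $\alpha\in I$ satisfies $|k_\nu|\le1$ and
\begin{equation}\label{eq:pseudo}
-\alpha-\eps'\le k_\nu\le1-\alpha+\eps',\qquad |k_{\nu i}-(\kappa k_\nu+u_\nu-\alpha)|\le\eps',\qquad (2u_\nu-1)k_\nu\le\eps'
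\end{equation}
for all $\nu$ and $i$.
\end{lemma}

\begin{proof}
Take $\eps<\kappa$, so that Assumption~\ref{ass:nondeg} holds. Put $s=4\eps+2C\delta$, with $C$ from Theorem~\ref{thm:uniform}. Choose first $\eps$ and then $\delta$ so small that, for all $\alpha\in I$,
\[
3s\le\min\{\eps',\alpha,1-\alpha\},\qquad \kappa\max\{\alpha,1-\alpha\}+4s\le1 .
\]
At a node with $|k_\nu|\le1$, \eqref{eq:U1} and \eqref{eq:U2} give the last two inequalities of \eqref{eq:pseudo}, with $s$ in place of $\eps'$.

We show by induction that $k_\nu\in Q:=[-\alpha-3s,\,1-\alpha+3s]\subset[-1,1]$. This holds at the root. Suppose $k_\nu\in Q$, and recall that $\kappa<2$. If $u_\nu=0$, then $k_\nu\ge-s$, so
\[
-\alpha-3s\le k_{\nu i}\le\kappa(1-\alpha)-\alpha+7s\le1-\alpha+3s .
\]
If $u_\nu=1$, then $k_\nu\le s$, so
\[
-\alpha-3s\le1-\alpha-\kappa\alpha-7s\le k_{\nu i}\le1-\alpha+3s .
\]
In both cases $k_{\nu i}\in Q$.
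\end{proof}

\begin{theorem}[Transition at $\beta=0$]\label{thm:transition}
Let $0<|\beta|<1$, let $I\subset I_\beta$ be a nondegenerate compact interval, and let $\gamma,\rho_0\in(0,1)$. There is $\eps>0$ such that, for every system in $\mathcal C(\beta,\eps)$, the following holds for all sufficiently large $\lambda$.
\begin{enumerate}[label=(\roman*)]
\item Let $\beta<0$. Outside a set of $\alpha\in I$ of Lebesgue measure at most $\gamma$, every optimal control has finite memory. If the system is noise-free and $\sup\|\Id+b_x\|_{\mathrm{op}}\le\rho_0$, the exceptional set can be taken of Hausdorff dimension at most $\gamma$.
\item Let $\beta>0$. Outside a countable set of $\alpha\in I$, no optimal control has finite memory. Optimal controls are nonunique for a dense set of $\alpha\in I$. If the system is noise-free, then for almost every $\alpha\in I$ every optimal control has entropy at least $(1-\gamma)\log(1+\beta)$.
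\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), choose $\mu\in(\kappa^{1-\gamma},\kappa)$, and take $\eps<\kappa-\mu$ small enough for Lemma~\ref{lem:confine}. Then Theorem~\ref{thm:memory}(iii)--(v) applies with $k_*=1$. In (v) take $h=(1-\gamma)\log\kappa<\log\mu$.

We prove (i) in three steps. Now $0<\kappa<1$.

\emph{Step 1: Few words can occur.}
Call $(a_0,\dots,a_{n-1})\in\{0,1\}^n$ \emph{realizable} if there are $\alpha\in I$ and $\zeta_0,\dots,\zeta_n\in[-\alpha,1-\alpha]$ with
\[
\zeta_{j+1}=\kappa\zeta_j+a_j-\alpha,\qquad (2a_j-1)\zeta_j\le0\qquad(0\le j<n).
\]
Consider two stretches $(\zeta,a)$ and $(\zeta',a')$ of equal length in such a sequence. Put $\Delta=\zeta'-\zeta$, so that $\Delta_{j+1}=\kappa\Delta_j-(a_j-a'_j)$.

If $a_j-a_j'=1$, then $0\le\Delta_j\le1$, and hence $\Delta_{j+1}<0$. The sign of $\Delta$ persists while the letters agree, so the next nonzero value of $a-a'$, if there is one, is $-1$. By symmetry, the nonzero values of $a-a'$ alternate. Thus the numbers of ones in the two stretches differ by at most one, that is, realizable words are \emph{balanced}.

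The number of balanced binary words of length $n$ is $1+\sum_{j=1}^n(n-j+1)\phi(j)\le2n^3$, where $\phi$ is Euler's function; see \cite{Mi} and \cite[Chapter 2]{Lo}.

Fix $n$. If $\eps'$ is small enough, depending only on $n,\beta,I$, then any $n$ consecutive control values along a path satisfying \eqref{eq:pseudo} form a realizable word. Indeed, if a word occurs for a sequence $\eps'\to0$, we can pass to the limit along a subsequence in $\alpha$ and in the $n+1$ values of $k$.

\emph{Step 2: Finite memory.}
For a word $\mathbf a=(a_0,\dots,a_{n-1})$, put $z_{\mathbf a}(\alpha)=\sum_{j<n}\kappa^{n-1-j}(a_j-\alpha)$. If $\mathbf a$ lists the $n$ control values preceding $\nu$, then Lemma~\ref{lem:confine} gives
\[
|k_\nu-z_{\mathbf a}(\alpha)|\le\kappa^n+\eps'/(1-\kappa).
\]
Put $\tau=\kappa^n+\eps'/(1-\kappa)+\eps'$. Let $B$ be the set of $\alpha\in I$ such that $|z_{\mathbf a}(\alpha)|\le\tau$ for some realizable $\mathbf a$ of length $n$. Since $|z_{\mathbf a}'|\ge1$, the measure of $B$ is at most $4n^3\tau$. This is at most $\gamma$ if we take $n$ large and then $\eps'$ small.

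Let $\alpha\notin B$ and $|\nu|\ge n$. Then $|k_\nu|>\eps'$, and $k_\nu$ has the sign of $z_{\mathbf a}(\alpha)$. By \eqref{eq:pseudo}, $u_\nu=1$ exactly when $z_{\mathbf a}(\alpha)<0$. By induction, $\mathbf a$ determines the whole continuation $u^\nu$. So $u$ has finite memory.

\emph{Step 3: The dimension bound without noise.}
Choose $\max\{\rho_0,\kappa\}<\rho_1<\rho<1$. Take $n$ above so large that also $\log(2n^3)\le\gamma n\log(1/\rho)$. Require $\eps<\min\{\frac18,\kappa,\rho_1-\kappa\}$. For $\delta$ small, Remark~\ref{rem:secant} then gives $0<\tilde D_j\le\rho_1$.

Controls are now sequences. For a word $\mathbf a$ of length $T\ge1$, and sequences $u,v$ with $u_0=0$ and $v_0=1$, put
\[
\Phi_{\mathbf a}^{u,v}(\alpha)=\delta^{-T}\bigl(J_\alpha(\mathbf av)-J_\alpha(\mathbf au)\bigr),\qquad
G_{\mathbf a}(\alpha)=\inf_v\sup_u\Phi_{\mathbf a}^{u,v}(\alpha).
\]
An optimal control that begins with $\mathbf a$ continues with $1$ if $G_{\mathbf a}(\alpha)<0$, and with $0$ if $G_{\mathbf a}(\alpha)>0$. By Lemma~\ref{lem:replace}, $\Phi_{\mathbf a}^{u,v}=\Delta c_T+\tilde k_T\Delta\theta_T$. We derive two properties of $G$ from this formula.

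First, $\Delta\theta_T\ge1-2\eps-C\delta$ does not depend on $\alpha$, and $|\partial_\alpha\Delta c_T|\le C\delta$. Also $-\partial_\alpha\tilde k_T\ge1-C\delta$, because $\tilde D_j>0$ and $-\partial_\alpha\tilde g_j\ge1-C\delta$. So each $\Phi_{\mathbf a}^{u,v}$ is affine with slope at most $-\frac12$. Hence
\begin{equation}\label{eq:transversal}
G_{\mathbf a}(\alpha)-G_{\mathbf a}(\alpha')\ge\tfrac12(\alpha'-\alpha)\qquad\text{for }\alpha<\alpha'.
\end{equation}

Second, let $\mathbf a'$ be the suffix of $\mathbf a$ of length $q\ge1$. By \eqref{eq:bounds}, all the maps $x\mapsto x+b(x,\eta^{\tilde u}(x),\tilde u_0)$, with $\tilde u$ a control, are $\rho_1$-Lipschitz for $\delta$ small. In particular, forward trajectories are uniformly bounded. While the common letters $\mathbf a'$ are played, the trajectories of $\mathbf au$ and $\mathbf a'u$ are driven by the same maps. After $j$ of these letters they differ by at most $C\rho_1^j$.

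By Remark~\ref{rem:secant}, the corresponding coefficients $\tilde D,\tilde g$ also differ by at most $C\rho_1^j$. The two recursions for $\tilde k$ are bounded and contract at rate $\rho_1$, so their final values differ by at most $C(q+1)\rho_1^q$. Since $\Delta c_T$ and $\Delta\theta_T$ are bounded Lipschitz functions of the final state, we obtain
\begin{equation}\label{eq:fading}
|G_{\mathbf a}(\alpha)-G_{\mathbf a'}(\alpha)|\le C_1\rho^q .
\end{equation}

Now let $\alpha\in I$ have an optimal control that is not eventually periodic, and let $q=rn$. Suppose that $|G_{\mathbf a'}(\alpha)|>C_1\rho^q$ for every block $\mathbf a'$ of length $q$ of this control. By \eqref{eq:fading}, each block would then determine the next letter, which forces eventual periodicity. So $|G_{\mathbf a'}(\alpha)|\le C_1\rho^q$ for some block $\mathbf a'$.

By Step 1, $\mathbf a'$ is a concatenation of $r$ realizable words. By \eqref{eq:transversal}, the exceptional set is therefore covered, for every $r$, by $(2n^3)^r$ sets of diameter at most $4C_1\rho^{rn}$. Its dimension is at most $\log(2n^3)/(n\log(1/\rho))\le\gamma$.
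\end{proof}

\begin{remark}
The entropy and dimension statements in Theorem~\ref{thm:transition} are proved only without noise. With noise, the multiplier along one path also depends on the decisions taken on other branches, and our covering arguments do not control this dependence. We have not computed how large $\lambda$ must be.
\end{remark}

\section{Time-Additive Examples at Arbitrary Discount Rates}\label{sec:examples}

The borderline between the two regimes contains the most common evaluation, in which $f$ does not depend on $(y,z)$. In this section $\lambda>0$ is arbitrary. Unless stated otherwise, the filtered space is arbitrary and $W$ is as in \eqref{eq:state}, with $W_0=0$. Controls are all adapted $U$-valued processes. The coefficients $b,\sigma,f$ are measurable functions of $(x,u)$, and $f$ is bounded. We take the bounded solution
\[
Y_t=\sum_{j\ge1}\delta^j\,\E[f(X_{t+j},u_{t+j})\mid\F_t].
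\]

\subsection{Tracking a target}

A discounted criterion normally tolerates a permanent deviation from its target if this saves control cost. For a target on $Y$, the average deviation vanishes.

\begin{theorem}[Bounded cumulative error]\label{thm:track}
Let $Y$ be $\R^n$-valued, and let the running cost be $l_0(x,u)+\frac12|y-\alpha|^2$, with $l_0$ bounded and measurable. Suppose that the target $\alpha\in\R^n$ is interior in the following sense. There are $\eps>0$ and $a_1,\dots,a_r\in U$ such that, for each unit vector $e$, some $j$ satisfies
\[
\ip{e}{\frac{f(x,a_j)}{e^\lambda-1}-\alpha}\le-\eps\qquad\text{for all }x.
\]
Then there is a constant $C$, which may depend on $\lambda$ and $\alpha$, such that every optimal control satisfies
\[
\sup_{T\ge0}\Bigl|\sum_{t=0}^T(Y_t-\alpha)\Bigr|\le C\qquad\text{a.s.}
\]
If Assumption~\ref{ass:noise} holds and $U$ is finite, then for all but countably many interior targets no optimal control has finite memory.
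\end{theorem}

\begin{proof}
Put $S_T=\sum_{t\le T}(Y_t-\alpha)$ and $S_{-1}=0$. Let $Y_T^j$ be the evaluation at time $T$ obtained by playing $a_j$ at all times after $T$. Make this change only on an event $A\in\F_T$. For $t\le T$, it leaves $X_t$ and $u_t$ unchanged, and it adds
\[
\delta^{T-t}\,\E[1_A(Y_T^j-Y_T)\mid\F_t]
\]
to $Y_t$. The linear terms in the change of cost up to time $T$ sum to $\delta^T\E[1_A\langle S_T,Y_T^j-Y_T\rangle]$. By Jensen's inequality, the quadratic terms sum to at most $C\,\mathbb P(A)\sum_{t\le T}\delta^{2T-t}$. After time $T$, the running costs change only on $A$, by bounded amounts. Since $A$ is arbitrary, optimality gives a constant $C_0$, independent of $T$, with
\[
\langle S_T,Y_T-Y_T^j\rangle\le C_0\qquad\text{a.s., for all }j.
\]

The vector $Y_T^j$ lies a.s.\ in the closed convex hull of $\{f(x,a_j)/(e^\lambda-1):x\in\R^m\}$. When $S_T\neq0$, choose $j$ for the direction of $S_T$. This gives $\langle S_T,Y_T-\alpha\rangle\le C_0-\eps|S_T|$, which is trivial when $S_T=0$. Consequently
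\[
|S_T|^2-|S_{T-1}|^2\le2\langle S_T,S_T-S_{T-1}\rangle\le2(C_0-\eps|S_T|).
\]
Hence $|S_T|\le\max\{|S_{T-1}|,C_0/\eps\}$, and induction proves the bound.

In particular $T^{-1}\sum_{t<T}Y_t\to\alpha$ a.s. So each control is optimal for at most one interior target, and the last claim follows by countability.
\end{proof}

\subsection{Two exact solutions}

For irrational $\alpha\in(0,1)$, the increments of $\lfloor\alpha t+c\rfloor$, or of $\lceil\alpha t+c\rceil$, form a \emph{Sturmian sequence} of slope $\alpha$. Such a sequence is not eventually periodic and has entropy zero \cite{Lo}. The first example has a convex control set, and it satisfies the standing assumptions for the maximum principle of \cite{CZ} for every $\lambda>0$.

\begin{theorem}[A bilinear cost]\label{thm:exact}
Let $d=1$, $b=\sigma=0$, $U=[0,1]$ and $f=u$. Let the running cost be $(u-\alpha)y+\varsigma z$, where $0<\alpha<1$ and $|\varsigma\Delta W_t|\le\min\{\alpha,1-\alpha\}$. Put
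\[
B_t=\alpha t-\varsigma W_t-\frac{\alpha}{e^\lambda-1},\qquad \bar S_t=\max\{0,\lceil B_t\rceil\},\qquad \bar S_{-1}=0 .
\]
Then $\bar u_t=\bar S_t-\bar S_{t-1}$ is $\{0,1\}$-valued and optimal. Every optimal control satisfies $u_0+\dots+u_t=\bar S_t$ a.s.\ on $\{B_t\notin\mathbb Z\}$. In particular, if $\varsigma=0$ and $\alpha$ is irrational, every optimal control eventually coincides a.s.\ with a Sturmian sequence of slope $\alpha$.
\end{theorem}

\begin{proof}
Put $S_t=u_0+\dots+u_t$, $S_{-1}=0$ and $A_t=\alpha t-\varsigma W_t$. We have $Z_t=\sum_{j\ge1}\delta^j\E[u_{t+j}\Delta W_t\mid\F_t]$. Substituting the series for $Y_t$ and $Z_t$ and exchanging the sums gives
\[
J(u)=\sum_{t\ge0}\delta^t\,\E\bigl[u_t(S_{t-1}-A_t)\bigr].
\]
Since $\E[A_{t+1}\mid\F_t]=A_t+\alpha$, summation by parts gives
\[
\sum_t\delta^t\E[u_tA_t]=\sum_t\delta^t\E[S_t(A_t-\delta A_{t+1})]=(1-\delta)\sum_t\delta^t\E[S_tB_t].
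\]
Let $s$ be the fractional part of $S_{t-1}$. Then $(s+u_t-1)^+\le su_t$, which means that $u_tS_{t-1}\ge\int_{S_{t-1}}^{S_t}\lfloor x\rfloor\,dx$. Equality holds for binary controls. A second summation by parts gives
\[
J(u)\ge(1-\delta)\sum_{t\ge0}\delta^t\,\E\int_0^{S_t}\bigl(\lfloor x\rfloor-B_t\bigr)\,dx,
\]
again with equality for binary controls.

Each integral is minimized over $S_t\ge0$ at $\bar S_t$, and only there if $B_t\notin\mathbb Z$. Finally, $B_0<0$ and $0\le B_{t+1}-B_t\le1$. So $\bar u$ is a binary control, and it attains all these minima at once.
\end{proof}

For $\varsigma\neq0$, the formula shows that each shock enters all later rounding thresholds with undiminished weight, although there is no forward state. Sturmian controls also arise from a cost that is strictly convex in $y$.

\begin{proposition}[A quadratic cost]
In the noise-free case, let $U=\{0,1\}$ and $f=(e^\lambda-1)u$, and let the running cost be $(y-\alpha)^2$ with $0<\alpha<1$. For every optimal control there is $c\in\R$ such that
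\[
|u_1+\dots+u_t-\alpha t-c|\le\tfrac12\qquad\text{for all }t\ge0 .
\]
If $\alpha$ is irrational, then $(u_t)_{t\ge1}$ is Sturmian of slope $\alpha$.
\end{proposition}

\begin{proof}
Put $v_s=u_s-\alpha$ and $S_t=u_1+\dots+u_t$, so that $Y_t-\alpha=(1-\delta)\sum_{s>t}\delta^{s-t-1}v_s$. Let $\tau$ be an auxiliary integer-valued random variable with $\mathbb P(\tau\ge s)=\delta^s$ for $s\ge0$. Expanding the squares and summing over $t$ gives
\[
\frac{J(u)}{e^\lambda-1}=\sum_{s,s'\ge1}v_sv_{s'}\bigl(\delta^{\max\{s,s'\}}-\delta^{s+s'}\bigr)
=\operatorname{Var}(S_\tau-\alpha\tau)=\min_c\E(S_\tau-\alpha\tau-c)^2 .
\]
This is at least $\min_c\E\operatorname{dist}(\alpha\tau+c,\mathbb Z)^2$. The latter minimum is attained at some $c\in[-\frac12,\frac12)$, and the control with $S_t=\lfloor\alpha t+c+\frac12\rfloor$ achieves it.

Hence, for any optimal control and its own minimizing $c$, each $S_t$ is a nearest integer to $\alpha t+c$. For irrational $\alpha$ there is at most one tie, and both ways of resolving it give Sturmian sequences.
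\end{proof}

\end{document}
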